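\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}

\title{Random Curves and Fourier Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the superlevel sets of Fourier decoupling when the curve, rather than the set, is random. Let $f$ be a sum of $N$ pieces bounded by $1$, one for each canonical cap, with $N$ a power of two. For almost every curve in an explicit model of small $C^2$ perturbations of any positively curved graph, the largest possible measure of $\{|f|>\lambda\}$ in the ball of radius $N^2$ is $N^{5+o(1)}\lambda^{-4}$ when $N^{3/4}\le\lambda\le cN$, and is at most $N^{8+o(1)}\lambda^{-8}$ when $N^{1/2}\le\lambda\le N^{3/4}$. For the parabola it is known to be $N^{7+o(1)}\lambda^{-6}$. For the same random curves, every $N$-separated union of $q\in[N,N^{3/2}]$ unit balls obeys the $L^1$ bound that Mulherkar proved for random unions, and the local Mizohata--Takeuchi inequality holds for all weights with loss $R^{1/4+\epsilon}$. The first two results extend to $C^s$ perturbations, with ranges and exponents depending on $s$.
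\end{abstract}

\maketitle

\section{Introduction}

This article concerns the large values of functions whose Fourier transform lives near a randomly chosen convex curve. An extremal problem attached to a curve can have one answer for an arithmetic curve and a different answer for a typical one. In the unit distance problem, some strictly convex norms allow $n$ points in the plane to span about $n^{4/3}$ unit distances, while Matou\v{s}ek \cite{Mat} and Alon, Buci\'c and Sauermann \cite{ABS} showed that a Baire generic norm allows only $n^{1+o(1)}$. In Fourier analysis, Mulherkar \cite{Mul25,Mul26} has studied what happens when the curve is fixed and the weight or the set is typical. We exchange these roles. The curve is drawn at random, and the function and the set are chosen afterwards, with full knowledge of the curve.

\subsection{Setting of the Problem and Main Questions}

Let $h\in C^2[0,1]$ satisfy $h''>0$, and put $\gamma(t)=(t,h(t))$. Let $N$ be a power of two, and let $\theta$ range over the dyadic subintervals of $[0,1)$ of length $1/N$. The class $\F_N(h)$ consists of the sums $f=\sum_\theta f_\theta$ of Schwartz functions on $\R^2$ with
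\[
\operatorname{supp}\widehat{f_\theta}\subseteq\{(t,h(t)+u):t\in\overline\theta,\ |u|\le N^{-2}\},\qquad \|f_\theta\|_\infty\le1 .
\]
Write $U_\lambda=\{x:|f(x)|>\lambda\}$ and $B_R=\{|x|\le R\}$. Decoupling \cite{BD,GMW} gives
\begin{equation}\label{dec}
|U_\lambda\cap B_{N^2}|\le C_\epsilon N^{\epsilon}\frac{N^7}{\lambda^6},\qquad N^{1/2}\le\lambda\le N .
\end{equation}
This is sharp for every curve when $\lambda\sim N^{1/2}$ or $\lambda\sim N$. For the parabola, Fu, Guth and Maldague \cite{FGM} used Gauss sums to show that it is sharp in between as well. Guth \cite{Guth} asked whether a random set can saturate \eqref{dec}. Working on the circle, Mulherkar \cite{Mul26} showed that at intermediate heights it cannot. For a random union $V\subseteq B_{N^2}$ of about $q\ge N$ unit balls, he proved
\begin{equation}\label{mul}
\E\sup_f\|f\|_{L^1(V)}=N^{o(1)}\big(N^{1/2}q+N^{3/2}q^{1/2}\big).
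\end{equation}
Call a union of unit balls in $B_{N^2}$ \emph{separated} if the centers are at mutual distance at least $N$. When $q=o(N^2)$, a random $V$ typically becomes separated after a negligible fraction of its balls is removed. On the parabola there are separated sets that do much better than \eqref{mul}; see Section \ref{remarks}. This suggests the following.

\textbf{Questions:}
\begin{enumerate}
\item Can the randomness in \eqref{mul} be moved from the set to the curve? That is, for a typical curve, does \emph{every} separated set obey the bound for a random set?
\item For a typical curve, how large can $U_\lambda\cap B_{N^2}$ be?
\end{enumerate}

We answer the first question for $q\le N^{3/2}$ and the second for $\lambda\ge N^{3/4}$.

\begin{theorem}[Main Theorem, Informal Statement]\label{informal}
Let $h$ be a small random $C^2$ perturbation of any given curve as above, drawn from the model of Section \ref{setup}. Almost surely,
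\[
\sup_{f\in\F_N(h)}|U_\lambda\cap B_{N^2}|\
\begin{cases}
=N^{5+o(1)}\lambda^{-4}&\text{when } N^{3/4}\le\lambda\le cN,\\
\le N^{8+o(1)}\lambda^{-8}&\text{when } N^{1/2}\le\lambda\le N^{3/4}.
\end{cases}
\]
Moreover, if $N\le q\le N^{3/2}$ and $V$ ranges over all separated unions of at most $q$ unit balls, then
\[
\sup_V\sup_{f\in\F_N(h)}\|f\|_{L^1(V)}=N^{3/2+o(1)}q^{1/2}.
\]
\end{theorem}

\subsection{Setup for Theorem \ref{informal}}\label{setup}

Fix a real number $s\ge2$ and a function $h_0\in C^2[0,1]$ with $h_0''>0$. Its graph may be an arc of a circle or of a parabola. Fix $\psi\in C_c^\infty((-1,2))$ with $\psi=1$ on $[0,1]$. For a dyadic interval $I=[k2^{-j},(k+1)2^{-j})\subseteq[0,1)$, put $\psi_I(t)=\psi(2^jt-k)$. Let the variables $\omega_I$ be independent and uniform on $[-1,1]$, and set
\begin{equation}\label{model}
h=h_0+\sum_Ia_{|I|}\,\omega_I\psi_I,\qquad a_{2^{-j}}=\rho\,2^{-js}(1+j)^{-2}.
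\end{equation}
Then $\|h-h_0\|_{C^s}=O(\rho)$ for every $\omega$. We fix any $\rho\in(0,1]$ small enough that $h''\ge\frac12\min h_0''$ for every $\omega$. Theorem \ref{informal} follows from the next two theorems with $s=2$.

\begin{theorem}\label{main}
Let $h$ be given by \eqref{model} and put $p=6+\frac2{s-1}$. Almost surely, for every $\epsilon>0$ there is a constant $C=C(h,\epsilon)$ with the following properties.
\begin{enumerate}
\item[(a)] For every power of two $N$, every $f\in\F_N(h)$ and $N^{1/2}\le\lambda\le N$,
\[
|U_\lambda\cap B_{N^2}|\le CN^\epsilon\Big(\frac{N^5}{\lambda^4}+N^4\Big(\frac{N^{1/2}}\lambda\Big)^{p}\Big).
\]
\item[(b)] For every power of two $N$, every $f\in\F_N(h)$, every $q\in[N,N^{1+1/s}]$ and every separated union $V$ of at most $q$ unit balls,
\[
\|f\|_{L^1(V)}\le CN^{3/2+\epsilon}q^{1/2}.
\]
\item[(c)] Suppose $s=2$, and let $Eg(x)=\int_0^1g(t)e^{2\pi ix\cdot\gamma(t)}dt$. For all $R\ge1$, all $g\in L^2[0,1]$ and all weights $w\ge0$,
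\[
\int_{B_R}|Eg|^2w\le CR^{1/4+\epsilon}\Big(\sup_S\int_Sw\Big)\|g\|_2^2,
\]
where $S$ ranges over the strips of width $1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{lower}
For every $h\in C^2[0,1]$ with $h''>0$ there is $c>0$ such that the following hold for all large powers of two $N$.
\begin{enumerate}
\item[(a)] If $N^{1/2}\le\lambda\le cN$, then some $f\in\F_N(h)$ has $|U_\lambda\cap B_{N^2}|\ge cN^5\lambda^{-4}$.
\item[(b)] If $N\le q\le N^{3/2}$, then $\|f\|_{L^1(V)}\ge cN^{3/2}q^{1/2}$ for some $f\in\F_N(h)$ and some separated union $V$ of at most $q$ unit balls.
\end{enumerate}
\end{theorem}

The first term in Theorem \ref{main}(a) dominates when $\lambda\ge N^{1-1/(2s)}$, so the estimate is sharp from there up to $cN$, apart from the factor $N^\epsilon$. At every height it improves \eqref{dec} by the factor $\min\{N^2/\lambda^2,(\lambda^2/N)^{1/(s-1)}\}$. Thus saturating \eqref{dec} at an intermediate height requires a special curve as well as a special set.

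\begin{remark}
Carbery, Iliopoulou and Wang \cite{CIW} proved the inequality in (c) with loss $R^{1/3+\epsilon}$ for every $C^2$ curve of positive curvature. Cairo and Zhang \cite{CZ} showed that $1/3$ is optimal on a $C^2$-dense family of curves; see \cite{GF,C+} for further lower bounds. In \cite{Mul25} the loss is $R^\epsilon$, but the weight is random. In (c) the weight may depend on the curve.
\end{remark}

\subsection{Sampling and Union Bounds}\label{idea}

Here is the heuristic behind the proof when $s=2$. At resolution $N^{-2}$ the curve has about $N$ independent parameters, the heights of its caps. This is too few for a union bound over all sets $V$ of $q\gg N$ points. However, the only information we need about $V$ is the energy $\int_\theta|\widehat V(\gamma(t))|^2dt$ that it places on each cap, and this is a sum over pairs of points.

If $V$ is evenly spread, each cap sees $q^2/N$ pairs, and a bias of relative size $N/q$ in their phases doubles the energy. A random subset of density $\delta$ keeps $\delta^2q^2/N$ of these pairs, so it detects the bias once $\delta\gg N^{-1/2}$. Such a subset has about $qN^{-1/2}$ points. When $q\ll N^{3/2}$ we can afford a union bound over these subsets, and we conclude that $V$ cannot distinguish the curve from a thicker neighborhood of it. Since $q=N^3/\lambda^2$ points can be raised to height $\lambda$, this range corresponds to $\lambda\gg N^{3/4}$.

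Reducing entropy by sampling is Maurey's empirical method, which Rudelson and Vershynin \cite{RV} applied to random Fourier measurements. Estimating a quadratic quantity from the pairs in a small sample is familiar from property testing \cite{GR}, and we amplify the success probability by a majority vote as in \cite{AMS}. On the Fourier side we use the broad-narrow reduction of Bourgain and Guth \cite{BG} and the C\'ordoba--Fefferman biorthogonality argument \cite{Cor}, the latter in the manner of the high-low method of \cite{GMW}. The decoupling theorem is not used.

\subsection{Structure and Organization of the Paper}
\begin{itemize}
\item Section \ref{reduction} derives parts (a) and (b) of Theorem \ref{main} from a counting statement, Proposition \ref{count}.
\item Section \ref{upper} proves Proposition \ref{count} and part (c).
\item Section \ref{lowersec} proves Theorem \ref{lower}.
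\item Section \ref{remarks} describes a simple case to read first, and lists what remains open.
\item The appendices contain the Fourier analytic and probabilistic lemmas.
\end{itemize}

\subsection{Notation}
\begin{itemize}
\item We fix $0<\eta<1/100$ and a power of two $L$ with $N^\eta\le L<2N^\eta$. We always assume that $N$ is large in terms of $\eta$.
\item Constants in $\lesssim$, $\sim$ and $O(\cdot)$ may depend on $s,h_0,\psi,\rho$ and $\eta$. The symbol $\lessapprox$ also allows a factor $(\log N)^{O(1)}$. Exponents of $L$ are always absolute.
\item All scales $M,R,R',R_0,\ell$ are integer powers of two. An \emph{$R$-square} is a half-open dyadic square of side $R$.
\item We write $e(t)=e^{2\pi it}$ and $f_I=\sum_{\theta\subseteq I}f_\theta$. For finite $A\subseteq\Z^2$, $|A|$ is the cardinality and $\widehat A(\xi)=\sum_{x\in A}e(-x\cdot\xi)$.
\end{itemize}

\section{Reduction to Proposition \ref{count}}\label{reduction}

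\subsection{Energies}

In this subsection $h$ is any $C^2$ function with $h''\sim1$ and $|h'|\lesssim1$. Fix an even function $\Phi$ with $\Phi(\xi)\sim(1+|\xi|)^{-10}$, $\int\Phi=1$ and $\operatorname{supp}\widehat\Phi\subseteq B_1$. (Convolve $(1+|\xi|)^{-10}$ with a nonnegative band-limited Schwartz function.) Put $\Phi_R(\xi)=R^2\Phi(R\xi)$. The \emph{energy} of a finite set $A\subseteq\Z^2$ on an interval $I$, at scale $R$ and with vertical shift $u$, is
\[
X_R^u(A,I)=\int_I\big(|\widehat A|^2*\Phi_R\big)(t,h(t)+u)\,dt,\qquad X_R=X_R^0 .
\]
It is additive in $I$, and
\begin{equation}\label{gram}
X_R(A,I)=\sum_{x,y\in A}\widehat\Phi\Big(\frac{x-y}R\Big)H_I(x-y),\qquad H_I(z)=\int_Ie(-z\cdot\gamma(t))\,dt .
\end{equation}
Fix also a Schwartz function $\phi\ge0$ with $\phi\ge1$ on $B_{10}$ and with $\widehat\phi$ supported in a sufficiently small ball about $0$. For $f\in\F_M(h)$ and an $R$-square $B$ with center $c_B$, put
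\[
\phi_B(x)=\phi\Big(\frac{x-c_B}R\Big),\qquad D(I,B)=R^{-2}\int|f_I\phi_B|^2 .
\]
The next three lemmas are proved in Appendix A.

\begin{lemma}\label{basic}
Let $A\subseteq\Z^2$ be finite, let $I$ be a dyadic interval, and let $1\le R'\le R$.
\begin{enumerate}
\item[(i)] $X_R(A,I)\le4\sum_BX_R(A\cap B,I)$, where $B$ runs over the $R$-squares. Also $X_R(A,I)\lesssim(R/R')^2X_{R'}(A,I)$.
\item[(ii)] If $A$ lies in an $R'$-square, then $|\widehat A|^2\lesssim|\widehat A|^2*\Phi_{R'}$, and $X_R^u(A,I)\lesssim X_{R'}(A,I)$ for $|u|\le2/R'$.
\item[(iii)] If $|I|\ge1/R'$, then $R'\int_{|u|\le2/R'}X_R^u(A,I)\,du\lesssim X_{R'}(A,I)$.
\item[(iv)] If $f\in\F_M(h)$, $R\le M^2$, $|I|\ge\max(1/R,1/M)$, and $A$ lies in an $R$-square $B$, then $\big|\sum_{x\in A}f_I(x)\big|^2\lesssim R\,D(I,B)\,X_R(A,I)$.
\item[(v)] For $z\ne0$ and $\ell\le 1$, we have $\sum_\tau|H_\tau(z)|^2\lesssim|z|^{-1}$, where $\tau$ runs over the dyadic intervals of length $\ell$.
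\end{enumerate}
\end{lemma}

\begin{lemma}[Local Orthogonality]\label{orth}
Let $f\in\F_M(h)$ and $1\le R\le M^2$. Let $\mathcal I$ be a family of disjoint dyadic intervals, each of length at least $1/M$, with total length $l$. There are numbers $\Delta(\mathcal I,B)\ge0$, indexed by the $R$-squares $B\subseteq[0,M^2)^2$, such that
\[
\sum_{I\in\mathcal I}D(I,B)\lesssim Ml+\Delta(\mathcal I,B),\qquad\sum_BR^2\Delta(\mathcal I,B)^2\lesssim\frac{M^6l}R .
\]
\end{lemma}

\begin{lemma}[Choice of an Arc]\label{split}
Let $J_1,J_2\subseteq[0,1)$ be intervals at distance $\gtrsim1$, and let $A_0\subseteq\Z^2$ be finite. There are $i\in\{1,2\}$ and $A_1\subseteq A_0$ with $|A_1|\ge|A_0|/4$ such that $X_R(A,J_i)\lesssim|A_0|^{1/2}|A|$ for all $A\subseteq A_1$ and all $R$.
\end{lemma}

\subsection{The Counting Statement}

To allow rescaling, we consider random functions $h=h_0+\sum a_{|I|}\omega_I\psi_I$ with general deterministic $h_0$ and $a_\ell$. We say that $h$ has \emph{amplitude} $b\in(0,1]$ if $h$ is $C^2$ with $h''\sim1$ and $|h'|\lesssim1$ for every $\omega$, and
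\begin{equation}\label{amp}
b\ell^s(\log N)^{-2}\lesssim a_\ell\le b\ell^s\qquad\text{for }1/N\le\ell\le1 .
\end{equation}
In Section \ref{sketches} we define what it means for a realization of $h$ to be \emph{good}. This event depends on $N$ but not on $\eta$, and it has probability at least $1-N^{-10}$.

\begin{proposition}\label{count}
Let $h$ have amplitude $b$ and be good. Let $1\le R_0\le M\le N$, $f\in\F_M(h)$ and $\lambda=KM^{1/2}>0$. Let $J$ be a dyadic interval with $|J|\ge\max(1/L,1/M)$. Suppose that
\begin{equation}\label{hyp}
R_0^{1-1/s}b^{-1/s}\le L^{-5}K^2,\qquad1\le Q\le LR_0/K^2 .
\end{equation}
Let $W\subseteq\Z^2\cap[0,M^2)^2$ be a set on which $|f_J|\ge\lambda$. Assume that every $A\subseteq W$ lying in a single $R_0$-square satisfies
\begin{equation}\label{base}
|A|\le Q^2,\qquad X_{R_0}(A,J)\le Q|A| .
\end{equation}
Then $|W|\lesssim L^3QM^4K^{-2}R_0^{-2}$.
\end{proposition}

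\begin{proof}[Proof that Proposition \ref{count} implies Theorem \ref{main}(a) and (b)]
The curve \eqref{model} has amplitude $1$. Let $I=[t_0,t_0+d)$ be dyadic with $d\ge1/N$, and condition on all $\omega_{I'}$ with $I'\not\subseteq I$. Let $\Lambda$ be the tangent affine function at $t_0$ of the part of $h$ that is now deterministic. Then
\[
h_I(t)=d^{-2}(h-\Lambda)(t_0+dt)
\]
has amplitude $d^{s-2}$. By the Borel--Cantelli lemma, almost surely $h$ and all these $h_I$ are good for all large $N$. Fix such a realization. Bounded values of $N$ are absorbed in $C(h,\epsilon)$. Since $\eta$ is arbitrary, it suffices to prove the estimates with an absolute power of $L$ in place of $N^\epsilon$.

The measure of a set is the average over $z\in[0,1)^2$ of the number of its points in $z+\Z^2$, and $\F_M$ is translation invariant. So bounds for lattice points in $[0,M^2)^2$ give bounds for the measure in any translate of that square.

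\textbf{Part (b).} Take $M=R_0=N$ and $J=[0,1)$. A translate of $V$ has $O(1)$ lattice points in each $N$-square, and $X_N(A,J)\le|A|^2$. Hence \eqref{base} holds with $Q$ a large constant. Put $\lambda_0=L^{5/2}N^{3/2}q^{-1/2}$. Since $q\le N^{1+1/s}$, condition \eqref{hyp} holds for $\lambda_0\le\lambda\le N$, and we get $|U_\lambda\cap V|\lesssim L^3N^3\lambda^{-2}$. Since $|f|\le N$, integration in $\lambda$ gives
\[
\|f\|_{L^1(V)}\lesssim\lambda_0q+L^3N^3/\lambda_0\lesssim L^{5/2}N^{3/2}q^{1/2}.
\]

\textbf{Part (a).} Let $P$ be the least power of two with $P\ge4^{1/\eta}$, and put
\[
\lambda_1=\frac{\lambda}{4PL},\qquad R_*=\Big(\frac{\lambda_1^2}{L^5N}\Big)^{s/(s-1)}.
\]
If $R_*<L$, then $\lambda\lesssim L^4N^{1/2}$ and the trivial bound $|B_{N^2}|$ suffices. Assume $R_*\ge L$.

Given $x\in U_\lambda$, start with $I=[0,1)$ and cut $I$ into $P$ equal children. Stop if two distinct non-adjacent children $I_1,I_2$ have $|f_{I_i}(x)|\ge|f_I(x)|/(4P)$. Otherwise the child $I'$ with the largest value has $|f_{I'}(x)|\ge|f_I(x)|/4$, and we continue with $I'$. While $|I|=P^{-k}\ge1/N$ we have $4^k\le L$, so
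\[
N|I|\ge|f_I(x)|\ge\lambda/L\ge L\ge P .
\]
Thus the children are always unions of intervals $\theta$, and the process must stop. When it does, $|f_{I_1}(x)|$ and $|f_{I_2}(x)|$ are at least $\lambda_1$.

Fix $I,I_1,I_2$, and put $d=|I|$ and $M=dN\ge L$. After a modulation and the change of variables
\[
y=\big(d(x_1+\Lambda'x_2),\,d^2x_2\big),
\]
the function $f_I$ becomes some $\tilde f\in\F_M(h_I)$. The intervals $I_i$ become intervals $J_i$ of length $1/P$ at distance at least $1/P$. Put $K=\lambda_1/M^{1/2}$, and let $R_0\ge L$ be the largest power of two not exceeding $\min(M,R_*)$. With $b=d^{s-2}$ we have $b^{-1/s}\le1/d$, so the first condition in \eqref{hyp} holds. Let $W'$ be the set of lattice points of $[0,M^2)^2$ at which $|\tilde f_{J_1}|,|\tilde f_{J_2}|\ge\lambda_1$. We claim that
\begin{equation}\label{broad}
|W'|\lesssim L^3\frac{M^6}{R_0\lambda_1^4}.
\end{equation}

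For each $R_0$-square $B$, apply Lemma \ref{split} to $A_0=W'\cap B$, obtaining $i$ and $A_1$. On some $A\subseteq A_1$ with $|A|\ge|A_1|/4$, the values of $\tilde f_{J_i}$ lie in one quadrant. Lemma \ref{basic}(iv) then gives $\lambda_1^2|A_0|^2\lesssim R_0D(J_i,B)|A_0|^{3/2}$. By Lemma \ref{orth}, with $\Delta(B)=\Delta(\{J_1,J_2\},B)$,
\[
|W'\cap B|\lesssim R_0^2\big(M+\Delta(B)\big)^2\lambda_1^{-4}.
\]
The squares with $\Delta(B)>M$ therefore contribute $O(M^6R_0^{-1}\lambda_1^{-4})$ in total. In the other squares $|W'\cap B|\lesssim R_0^2K^{-4}$, so the subsets of $A_1$ satisfy \eqref{base} with $J=J_i$ and $Q=C'R_0/K^2$, for a large constant $C'$. If $Q<1$, these squares contain no points of $W'$. Otherwise, for each $i$, apply Proposition \ref{count} to the union of the sets $A_1$ with that index. This proves \eqref{broad}.

The image of $B_{N^2}$ is covered by $O(1/d)$ squares of side $M^2$, the change of variables multiplies areas by $d^3$, and there are $1/d$ intervals $I$ of length $d$. So each of the $O(1)$ possible lengths $d$ contributes to $|U_\lambda\cap B_{N^2}|$ at most a constant times
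\[
d^{-5}L^3\frac{(dN)^6}{R_0\lambda_1^4}\lesssim\frac{L^3}{\lambda_1^4}\Big(N^5+\frac{N^6}{R_*}\Big).
\]
Since $4+\frac{2s}{s-1}=p$, this proves (a).
\end{proof}

\section{Proof of the Upper Bound}\label{upper}

\subsection{The Estimate at a Single Scale}

Let $h$ have amplitude $b$, and put $c_0=10^{-4}$. We consider the following data.
\begin{itemize}
\item Scales $1\le R_0\le R'\le R\le N^2$ and a dyadic interval $J$. We let $\ell$ be the largest power of two with $\ell\le(bR')^{-1/s}$, and we assume $\ell\le|J|$. Note that $\ell\ge\max(1/R',1/N)$. The letter $\tau$ ranges over the dyadic subintervals of $J$ of length $\ell$.
\item A number $Q\ge1$, an $R$-square $B$, and a set $V\subseteq\Z^2\cap B$ with at most $c_0Q/\ell$ points in each $R_0$-square. We write $x\nsim y$ when $x$ and $y$ lie in different $R_0$-squares.
\item A list $\LL$ of pairs $(I,B')$, where $I$ is a dyadic interval with $|I|\ge\ell$, and $B'\subseteq B$ is a dyadic square of side at least $R_0$. For a set $A$, we put
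\[
A_\tau=A\setminus\bigcup\{B':(I,B')\in\LL,\ I\supseteq\tau\}.
\]
\end{itemize}
Call $\tau$ \emph{noisy} if
\[
\sum_{x,y\in V,\ x\nsim y}|H_\tau(x-y)|^2>c_0^2Q^2,
\]
and let $\nu$ be the number of noisy intervals. The randomness of the curve enters only through the next proposition.

\begin{proposition}\label{one}
If $h$ is good, then for all such data and all $T>0$,
\[
\sum_\tau\min\{X_R(V_\tau,\tau),T\}\lessapprox\sum_\tau X_{R'}(V_\tau,\tau)+\sum_{B_0}X_{R_0}(V\cap B_0,J)+Q|V|+T(|\LL|+\nu),
\]
where $B_0$ runs over the $R_0$-squares.
\end{proposition}

\subsection{Iterating over Scales}

\begin{proof}[Proof of Proposition \ref{count} assuming Proposition \ref{one}]
After multiplying $f$ by a unimodular constant and keeping a sixteenth of $W$, we may assume that $\operatorname{Re}f_J\ge\lambda/2$ on $W$, and that the $R_0$-squares meeting $W$ are at mutual distance at least $R_0$.

Put $R_j=R_0L^j$ for $0\le j\le n_*$, where $n_*$ is maximal with $R_{n_*}\le R_0^2$. Then $n_*\le1/\eta$. For $1\le j\le n_*$, let $\ell_j$ be the largest power of two with $\ell_j\le(bR_{j-1})^{-1/s}$. Set
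\[
\kappa=LQ/K^2,\qquad T=Q^2K^2/L^3 .
\]
From \eqref{hyp}, $b\le1$ and $s\ge2$, we get
\begin{equation}\label{numerics}
R_0\le L^{-10}K^4,\quad Q^2\le\kappa R_0,\quad Q^3\le T,\quad\frac1{R_0}\le\ell_j\le\frac1{L^4Q},\quad R_j\ell_j\le L^{-9}K^4 .
\end{equation}
For the last of these, note that $R_j\ell_j\le LR_{j-1}^{1-1/s}b^{-1/s}\le L(R_0^{1-1/s}b^{-1/s})^2$. Let $\mathcal I_j$ be the partition of $J$ into dyadic intervals of length $\ell_j$.

\textbf{Step 1: bad squares.} For an $R_n$-square $B^*\subseteq[0,M^2)^2$ with $1\le n\le n_*$, put
\[
\Sigma(B^*)=\sum_{j=1}^n\ \sum_{R_j\text{-squares }B\subseteq B^*}\ \sum_{\tau\in\mathcal I_j}R_j^2\,\Delta(\{\tau\},B)^2 .
\]
Call $B^*$ \emph{bad} if $\Delta(\mathcal I_n,B^*)>M$ or $\Sigma(B^*)>L^{-11}\lambda^4R_n$. By Lemma \ref{orth} and \eqref{numerics}, the number of bad $R_n$-squares is
\begin{equation}\label{badcount}
\lesssim\frac{M^4}{R_n^3}+\frac{L^{11}M^6}{R_0\lambda^4R_n}\lesssim\frac{LM^4}{R_0^2R_n}.
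\end{equation}
Let $W_n$ be the set of points of $W$ lying in no bad square of side at most $R_n$, so that $W_0=W$. We will show that
\begin{equation}\label{KT}
|W_n\cap B^*|\le\kappa R_n\qquad\text{for every $R_n$-square $B^*$, }0\le n\le n_* .
\end{equation}
This suffices. Indeed, a bad $R_n$-square then contains at most $L^2\kappa R_{n-1}=L\kappa R_n$ points of $W_{n-1}$, so \eqref{badcount} gives $|W_{n-1}\setminus W_n|\lesssim L^2\kappa M^4/R_0^2$. Also $|W_{n_*}|\le\kappa M^4/R_{n_*}\le L\kappa M^4/R_0^2$. Adding these bounds proves the proposition.

We prove \eqref{KT} by induction on $n$. The case $n=0$ follows from $Q^2\le\kappa R_0$. Let $n\ge1$, and suppose that $V=W_n\cap B^*$ has more than $\kappa R_n$ points. In particular, $B^*$ is not bad. By the induction hypothesis, a ball of radius $2R_j$ contains $O(L^2\kappa R_{j-1})$ points of $V$, for $1\le j\le n$. Points $x\nsim y$ of $V$ satisfy $R_0\le|x-y|\le2R_n$, and hence
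\begin{equation}\label{riesz}
\sum_{x,y\in V,\ x\nsim y}|x-y|^{-1}\lesssim L^2\kappa|V| .
\end{equation}

\textbf{Step 2: removing large energies.} We define lists $\LL_1,\dots,\LL_n$ in turn. For $\tau\in\mathcal I_j$ and an $R_j$-square $B\subseteq B^*$, put
\[
V_\tau^j=V\setminus\bigcup\{B':(I,B')\in\LL_1\cup\dots\cup\LL_{j-1},\ I\supseteq\tau\},\qquad \mathcal E_j(\tau,B)=X_{R_j}(V_\tau^j\cap B,\tau).
\]
Let $\LL_j$ consist of the pairs $(\tau,B)$ with $\mathcal E_j(\tau,B)>T$, and let
\[
\mathcal E_j=\sum_{\tau,B}\min\{\mathcal E_j(\tau,B),T\},\qquad \mathcal E_0=Q|V| .
\]
Then $T|\LL_j|\le\mathcal E_j$.

Consider the numbers $X_{R_{j-1}}(V^j_\tau\cap B',\tau)$, where $\tau\in\mathcal I_j$ and $B'$ is an $R_{j-1}$-square. We claim that \emph{each is at most $T$ and their sum is at most $\mathcal E_{j-1}$}. For $j=1$ this follows from \eqref{base} and $Q^3\le T$. For $j\ge2$, let $\tau'\in\mathcal I_{j-1}$ contain $\tau$. The set $V_\tau^j\cap B'$ is empty if $(\tau',B')\in\LL_{j-1}$, and equals $V_{\tau'}^{j-1}\cap B'$ otherwise. The claim follows because the energy is additive in the interval. By Lemma \ref{basic}(i), we conclude that
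\begin{equation}\label{max}
\mathcal E_j(\tau,B)\lesssim L^4T,\qquad\sum_{\tau,B}X_{R_{j-1}}(V_\tau^j\cap B,\tau)\le4\mathcal E_{j-1}.
\end{equation}

Apply Proposition \ref{one} to $V\cap B$ for each $R_j$-square $B$. We take $R'=R_{j-1}$, and as the list we take the pairs in $\LL_1\cup\dots\cup\LL_{j-1}$ whose square lies in $B$. The hypothesis on $R_0$-squares holds because $Q^2\le L^{-4}Q/\ell_j$. By Lemma \ref{basic}(v) and \eqref{riesz}, the numbers $\nu$ add up to $O(L^2\kappa|V|/Q^2)=O(Q|V|/T)$. Summing over $B$ gives $\mathcal E_j\lessapprox\mathcal E_0+\dots+\mathcal E_{j-1}$. Since $n\le1/\eta$,
\begin{equation}\label{energy}
\mathcal E_j\lessapprox Q|V|,\qquad|\LL_j|\lessapprox Q|V|/T\qquad(1\le j\le n).
\end{equation}

\textbf{Step 3: testing against $f$.} We have
\[
\sum_{x\in V}f_J(x)=\sum_{\substack{\tau\in\mathcal I_n\\(\tau,B^*)\notin\LL_n}}\ \sum_{x\in V_\tau^n}f_\tau(x)+\sum_{j=1}^n\ \sum_{(\tau,B)\in\LL_j}\ \sum_{x\in V_\tau^j\cap B}f_\tau(x).
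\]
Indeed, the term $f_\theta(x)$ is counted at the least $j$ for which some $(\tau,B)\in\LL_j$ has $\theta\subseteq\tau$ and $x\in B$. If there is no such $j$, it is counted in the first sum.

We apply Lemma \ref{basic}(iv) to each sum over $x$ on the right. As $B^*$ is not bad, $\sum_{\tau\in\mathcal I_n}D(\tau,B^*)\lesssim M$. By Cauchy--Schwarz and \eqref{energy}, the modulus of the first sum is
\[
\lessapprox(R_nMQ|V|)^{1/2}=\lambda|V|\Big(\frac{\kappa R_n}{L|V|}\Big)^{1/2}.
\]
By \eqref{max} and Lemma \ref{orth}, the contribution of $\LL_j$ is
\[
\lesssim L^2T^{1/2}\sum_{(\tau,B)\in\LL_j}\Big((MR_j\ell_j)^{1/2}+\big(R_j\Delta(\{\tau\},B)\big)^{1/2}\Big).
\]
By \eqref{energy} and \eqref{numerics}, the first part of this is
\[
\lessapprox L^2T^{-1/2}Q|V|\cdot M^{1/2}L^{-9/2}K^2=L^{-1}\lambda|V| .
\]
By H\"older's inequality, and because $B^*$ is not bad, the second part is at most
\[
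L^2T^{1/2}|\LL_j|^{3/4}\Sigma(B^*)^{1/4}\lessapprox\big(L^{10}\kappa|V|^3\Sigma(B^*)\big)^{1/4}\le\lambda|V|\Big(\frac{\kappa R_n}{L|V|}\Big)^{1/4}.
\]
Since $\operatorname{Re}f_J\ge\lambda/2$ on $V$ and $|V|>\kappa R_n$, we obtain $\lambda|V|\lessapprox L^{-1/4}\lambda|V|$. This is false for large $N$, and \eqref{KT} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c) assuming Proposition \ref{one}]
As before, we may assume that $N$ is large and $h$ is good. It suffices to prove the inequality on $[0,N^2)^2$ with a constant $\lessapprox LN^{1/2}$.

Let $V\subseteq\Z^2\cap[0,N^2)^2$ have at most $\mu\ge1$ points in each strip of width $1$. We use Proposition \ref{one} with $R_0=1$, $J=[0,1)$, $Q=L\mu N^{1/2}$, the empty list, and $R'\le R\le LR'$. Here $\ell\sim(R')^{-1/2}$, so $1\lesssim R\ell^2\le L$. Let $B$ be an $R$-square, and fix $x\in V\cap B$ and $t_\tau\in\tau$. For $y\in V\cap B$, put $v=(x-y)\cdot\gamma'(t_\tau)$. The phase $(x-y)\cdot\gamma(t)$ has monotone derivative $v+O(R\ell)$ on $\tau$. Hence $|H_\tau(x-y)|\lesssim1/|v|$ when $|v|$ exceeds a large multiple of $R\ell$, while always $|H_\tau|\le\ell$. Each unit range of $v$ accounts for at most $\mu$ points $y$, and $|V\cap B|\le\mu R$. Therefore
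\[
\sum_{x,y\in V\cap B}|H_\tau(x-y)|^2\lesssim\mu^2R\Big(R\ell^3+\frac1{R\ell}\Big)\lesssim\mu^2L^{3/2}N,
\]
and no interval is noisy.

Put $\mathcal E(R)=\sum_BX_R(V\cap B,J)$, so that $\mathcal E(1)=|V|$. All energies are at most $N^8$, so Proposition \ref{one} with $T=N^8$ gives $\mathcal E(R)\lessapprox\mathcal E(R')+Q|V|$. After $O(1/\eta)$ steps, $\mathcal E(N^2)\lessapprox Q|V|$. Let $\|g\|_2=1$. By Cauchy--Schwarz and Lemma \ref{basic}(ii),
\[
\Big|\sum_{x\in V}Eg(x)\Big|^2\lessapprox Q|V| .
\]
Apply this to the subsets of $V$ on which $|Eg|\ge\alpha$ and $Eg$ lies in one quadrant. We get $\alpha^2|\{x\in V:|Eg(x)|\ge\alpha\}|\lessapprox Q$. Since $|Eg|\le1$ and $|V|\le N^4$, summing over dyadic $\alpha\in[N^{-2},1]$ gives
\[
\sum_{x\in V}|Eg(x)|^2\lessapprox L\mu N^{1/2}.
\]

Now normalize $\sup_S\int_Sw=1$, and let $w_x$ be the integral of $w$ over $x+[0,1)^2$. Then $w_x\lesssim1$, and the set where $w_x\sim1/\mu$ has $O(\mu)$ points in each strip. The points with $w_x\le N^{-4}$ contribute $O(1)$, so summing over dyadic $\mu$ gives $\sum_xw_x|Eg(x)|^2\lessapprox LN^{1/2}$. Finally, the Fourier support of $Eg$ has bounded diameter, so
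\[
\sup_{x+[0,1)^2}|Eg|^2\lesssim\int|Eg(x+z)|^2\Phi(z)\,dz .
\]
Each translate of $Eg$ is the extension of a function of norm $1$, and (c) follows.
\end{proof}

\subsection{Sketches and the Proof of Proposition \ref{one}}\label{sketches}

Since $\psi_\tau=1$ on $\tau$, changing $\omega_\tau$ translates the arc over $\tau$ vertically. We write $\PP_\tau$ and $\E_\tau$ for probability and expectation when $\omega_\tau$ is resampled and everything else, including all sets and lists, is held fixed.

Put $m=\lceil40\log N\rceil$. A \emph{sketch} consists of
\begin{itemize}
\item scales $1\le R_0\le R\le N^2$ and $\ell\ge1/N$, a dyadic interval $J$ with $|J|\ge\ell$, and a power of two $\beta\in[N^{-20},N^8]$;
\item a list $\LL$ as above, for the square $[0,R)^2$;
\item sets $S^1,\dots,S^m\subseteq\Z^2\cap[0,R)^2$.
\end{itemize}
Its \emph{size} is $1+|\LL|+\sum_i|S^i|$. A sketch makes no reference to the curve, and there are at most $N^{Cr}$ sketches of size $r$, with $C$ absolute.

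Let $Y(A,\tau)$ be the part of the sum \eqref{gram} for $X_R(A,\tau)$ that comes from the pairs $x\nsim y$. This is a real number. Given the curve, the sketch \emph{flags} a dyadic interval $\tau\subseteq J$ of length $\ell$ if $Y(S^i_\tau,\tau)\ge\beta$ for at least half of the indices $i$. We call $h$ \emph{good} if, for every $r$ and every sketch of size $r$,
\begin{equation}\label{good}
\#\{\text{flagged }\tau\}\le2\sum_\tau\PP_\tau(\tau\text{ is flagged})+C_1r\log N,
\end{equation}
where $C_1$ is a large absolute constant.

\begin{lemma}
The curve is good with probability at least $1-N^{-10}$.
\end{lemma}

\begin{proof}
Fix a sketch, and split the intervals $\tau$ into two classes according to the parity of their position. Condition on all the variables except the $\omega_\tau$ in one class. Whether $\tau$ is flagged depends only on $h|_\tau$, and $\psi_{\tau'}$ vanishes on $\tau$ for every other $\tau'$ in the class. So the flags in this class are now independent, with probabilities $\PP_\tau(\tau\text{ is flagged})$. By Lemma \ref{chernoff}, \eqref{good} fails with probability at most $2N^{-C_1r/2}$. Now sum over all sketches.
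\end{proof}

\begin{proof}[Proof of Proposition \ref{one}]
We may assume that $V\ne\emptyset$ and, by translation, that $B=[0,R)^2$. Write
\[
X_\tau=X_R(V_\tau,\tau),\qquad Z_\tau=X_\tau-Y(V_\tau,\tau)=\sum_{B_0}X_R(V_\tau\cap B_0,\tau)\ge0 .
\]
By \eqref{amp}, $(\log N)^{-2}\lesssim a_\ell R'\le1$. So resampling $\omega_\tau$ shifts the arc by an amount $u$ with $|u|\le2/R'$ and with density $\lessapprox R'$. Each $V_\tau\cap B_0$ is empty or equal to $V\cap B_0$. Parts (iii) and (ii) of Lemma \ref{basic} therefore give
\begin{equation}\label{means}
\E_\tau X_\tau\lessapprox X_{R'}(V_\tau,\tau),\qquad Z_\tau^*\coloneqq\sup_{\omega_\tau}Z_\tau\lesssim\sum_{B_0}X_{R_0}(V\cap B_0,\tau).
\end{equation}
We will show that, for every power of two $\alpha\in[1/N,N^8]$,
\begin{equation}\label{level}
\alpha\,\#\{\tau:X_\tau\ge\alpha\}\lessapprox\sum_\tau(\E_\tau X_\tau+Z_\tau^*)+Q|V|+\alpha(|\LL|+\nu).
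\end{equation}
There are at most $N$ intervals $\tau$, and $X_\tau\le|V|^2\le N^8$. So the proposition follows by summing \eqref{level} over $\alpha\le T$ and using \eqref{means}.

Call $\tau$ \emph{tame} if it is not noisy and $Z_\tau^*\le\alpha/8$. The number $\nu'$ of the other intervals satisfies
\begin{equation}\label{wild}
\alpha\nu'\le\alpha\nu+8\sum_\tau Z_\tau^* .
\end{equation}
Fix a tame $\tau$ and an arbitrary value of $\omega_\tau$. This value does not affect $|H_\tau|$. Let $G$ be the positive semidefinite matrix indexed by $V_\tau$ whose entries are the terms of \eqref{gram}. Write $G=G_0+G_1$, where $G_1$ keeps the entries with $x\nsim y$. The matrix $G_0$ is positive semidefinite and block diagonal. Its entries have modulus at most $\ell$ and its blocks have size at most $c_0Q/\ell$, so $\|G_0\|\le c_0Q$. Since $\tau$ is not noisy, $\|G_1\|_{HS}\le c_0Q$. Hence $\|G\|\le2c_0Q$, and with $\mathbf 1$ the all-ones vector,
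\begin{equation}\label{matrix}
X_\tau\le2c_0Q|V|,\qquad\|G_1\mathbf 1\|^2\le2\|G\mathbf 1\|^2+2\|G_0\mathbf 1\|^2\le4c_0Q(X_\tau+Z_\tau).
\end{equation}

Let $\delta$ be the least power of two with $\delta\ge\min(1,Q/\alpha)$. Let $S$ contain each point of $V$ independently with probability $\delta$. Then $\delta^{-2}Y(S_\tau,\tau)$ has mean $X_\tau-Z_\tau$. Its variance is zero if $\delta=1$. Otherwise $1/\delta\le\alpha/Q$, and by Lemma \ref{variance} and \eqref{matrix} the variance is at most
\[
16c_0\alpha(X_\tau+Z_\tau)+2c_0^2\alpha^2\le20c_0\max(X_\tau,\alpha)^2 .
\]
If $X_\tau\ge\alpha$, the mean exceeds $\alpha/2$ by at least $X_\tau/4$. If $X_\tau\le\alpha/4$, the mean is below $\alpha/2$ by at least $\alpha/4$. In both cases, Chebyshev's inequality shows that $\delta^{-2}Y(S_\tau,\tau)$ falls strictly on the same side of $\alpha/2$ as its mean with probability at least $9/10$.

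Form a sketch from the given $R_0,R,\ell,J,\LL$, the threshold $\beta=\delta^2\alpha/2$, and $m$ independent copies of $S$. Say that it \emph{errs} at $\tau$ if $X_\tau\ge\alpha$ and $\tau$ is not flagged, or if $X_\tau\le\alpha/4$ and $\tau$ is flagged. For tame $\tau$ and each value of $\omega_\tau$, Lemma \ref{chernoff} bounds the probability of an error by $e^{-3m/10}\le N^{-12}$. By Fubini's theorem and Markov's inequality, we can fix the sets $S^i$ so that
\begin{itemize}
\item $\sum_i|S^i|\le4m\delta|V|$;
\item for the actual curve, the sketch errs at no tame $\tau$;
\item $\sum_{\tau\text{ tame}}\PP_\tau(\text{the sketch errs at }\tau)\le1$.
\end{itemize}
This sketch was chosen with knowledge of the curve, but \eqref{good} holds for all sketches. It gives
\[
\#\{\tau\text{ tame}:X_\tau\ge\alpha\}\le2\nu'+2\sum_\tau\PP_\tau(X_\tau>\alpha/4)+2+C_1\big(1+|\LL|+4m\delta|V|\big)\log N .
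\]
If the left side is zero, \eqref{level} follows from \eqref{wild}. Otherwise $\alpha\le Q|V|$ by \eqref{matrix}. We multiply by $\alpha$ and use $\alpha\delta\le2Q$, Markov's inequality and \eqref{wild} to obtain \eqref{level}.
\end{proof}

\section{Proof of the Lower Bound}\label{lowersec}

We prove Theorem \ref{lower}. Constants may now depend on $h$. Let $t_\theta$ be the center of $\theta$, and put
\[
\phi_\theta(x)=e(x\cdot\gamma(t_\theta))\,\phi\Big(\frac{x_1+h'(t_\theta)x_2}N,\frac{x_2}{N^2}\Big),\qquad\phi_{\theta,k}(x)=\phi_\theta\big(x-(kN,0)\big)
\]
for $0\le k<N/2$. If the support of $\widehat\phi$ is small enough, Taylor's theorem shows that $\phi_{\theta,k}$ has Fourier support in the cap over $\theta$. Also $\sum_k|\phi_{\theta,k}|\lesssim1$. So there is $c_1>0$ such that
\[
f=c_1\sum_{\theta,k}c_{\theta,k}\phi_{\theta,k}\in\F_N(h)\qquad\text{whenever all }|c_{\theta,k}|\le1 .
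\]

\textbf{Part (a).} For the parabola, the count below appears in \cite[Section 2]{FGM}. Random signs make it work for any curve. Let $1\le r\le N$ be a power of two. For each dyadic $\tau$ of length $1/r$ and each $k$, take an independent random sign $\epsilon_{\tau,k}$, and put $c_{\theta,k}=\epsilon_{\tau,k}$ for $\theta\subseteq\tau$.

Suppose $|x-(kN,0)|\le c_2r$, with $c_2$ small. The numbers $\phi_{\theta,k}(x)$ with $\theta\subseteq\tau$ then have modulus at least $1$ and nearly equal arguments, so their sum has modulus $\gtrsim N/r$. Hence $\E|f(x)|^2\gtrsim N^2/r$. By the Khintchine and Paley--Zygmund inequalities, $|f(x)|\ge c_3Nr^{-1/2}$ with probability $\gtrsim1$, for some $c_3\in(0,1)$. These $N/2$ balls are disjoint and lie in $B_{N^2}$. So, for some choice of signs, $|f|\ge c_3Nr^{-1/2}$ on a subset of $B_{N^2}$ of measure $\gtrsim Nr^2$. For $N^{1/2}\le\lambda\le c_3N/2$, take the largest $r$ with $c_3Nr^{-1/2}>\lambda$. Then $r\sim N^2/\lambda^2$, and (a) follows.

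\textbf{Part (b).} We apply the argument of \cite[Section 4]{Mul26} to a grid. Let $V$ have centers $(iN,jN)$, where $0\le i<N/2$ and $0\le j<n=\lfloor q/N\rfloor$. Let $V_{ij}$ be the ball of radius $c_2$ about $(iN,jN)$. For any signs $\epsilon_{ij}$, we have $\|f\|_{L^1(V)}\ge|\sum\epsilon_{ij}\int_{V_{ij}}f|$. Optimize the coefficients $c_{\theta,k}$ and then average over the signs. By Khintchine's inequality,
\[
\sup_f\|f\|_{L^1(V)}\gtrsim\sum_{\theta,k}\Big(\sum_{i,j}\Big|\int_{V_{ij}}\phi_{\theta,k}\Big|^2\Big)^{1/2}.
\]
Suppose $N/8\le k\le N/4$. For each $j<n\le N^{1/2}$, an integer $i$ nearest to $k-h'(t_\theta)j$ lies in $[0,N/2)$, and the corresponding integral has modulus $\gtrsim1$ if $c_2$ is small. The right side is therefore $\gtrsim N^2n^{1/2}\sim N^{3/2}q^{1/2}$. \qed

\section{Further Remarks}\label{remarks}

\subsection{Suggestions for Reading This Paper}

The simplest case is Theorem \ref{main}(b) with $s=2$. There $b=1$, $M=R_0=N$ and $Q\sim1$. The numbers $\Delta$ in the proof of Proposition \ref{count} vanish, there are no bad squares, and neither rescaling nor Lemma \ref{split} is needed.

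What remains is the heuristic of Section \ref{idea}, together with the lists $\LL_j$. The lists handle sets whose pairs crowd into a few directions, since few directions carry little randomness. We remove those directions, record the removals in the sketch, and bound their contribution using $\|f_\theta\|_\infty\le1$.

\subsection{The Hypotheses in Theorem \ref{main}(b)}

Some separation is necessary. For every curve, the example for Theorem \ref{lower}(a) gives a union $V$ of $q\sim Nr^2$ unit balls with $\|f\|_{L^1(V)}\gtrsim N^{5/4}q^{3/4}$.

The conclusion also fails for the parabola. The sum $\sum_{k\le N}e(kx_1/N+k^2x_2/N^2)$ has size $Nr^{-1/2}$ near the points $(iN,jN^2/r)$, where $r\le N^{2/3}$ is odd and coprime to $j$ \cite[Lemma 7]{FGM}. Letting $r$ vary near $(q/N)^{1/2}$, for $N\le q\le N^{3/2}$, gives a separated set of about $q$ balls on which the $L^1$ norm is $\gtrsim N^{5/4}q^{3/4}$.

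\subsection{What Is Not Proved}

For $N^{1/2}<\lambda<N^{1-1/(2s)}$ our upper and lower bounds do not match. We do not know whether $N^5\lambda^{-4}$ is the right order for a random curve at all heights $\lambda\ge N^{1/2+\epsilon}$. We also do not know whether (b) extends up to $q=N^2$, or whether the exponent $1/4$ in (c) can be lowered. The upper bounds say nothing about any individual curve, such as the circle.

\section{Appendix A: Some Results in Fourier Analysis}

\begin{proof}[Proof of Lemma \ref{basic}]
We use two elementary facts. First, $\Phi_{R'}*\Phi_R\lesssim\Phi_{R'}$ for $R'\le R$. Second, let $\sigma_I$ be the image of Lebesgue measure on $I$ under $\gamma$. If $|I|\ge1/R$, then
\begin{equation}\label{thick}
\sigma_I*\Phi_R\gtrsim R\qquad\text{within distance $O(1/R)$ of }\gamma(I).
\end{equation}

(i) Split the $R$-squares into four classes, each consisting of squares at mutual distance at least $R$. By \eqref{gram}, the energy is additive over the squares of one class. Cauchy--Schwarz over the classes gives the first bound. The second follows from $\Phi_R\lesssim(R/R')^2\Phi_{R'}$.

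(ii) Let $\chi$ be a smooth bump adapted to the double of the square containing $A$. Then $|\widehat\chi|\lesssim\Phi_{R'}$, so by Cauchy--Schwarz
\begin{equation}\label{const}
\Big|\sum_{x\in A}\chi(x)e(-x\cdot\xi)\Big|^2=|\widehat A*\widehat\chi(\xi)|^2\lesssim\big(|\widehat A|^2*\Phi_{R'}\big)(\xi).
\end{equation}
Taking $\chi=1$ on the square gives the first bound. For the second, convolve with $\Phi_R$, and note that a shift by at most $2/R'$ changes $\Phi_{R'}$ by a bounded factor.

(iii) The left side is the integral of $|\widehat A|^2*\Phi_R$ against $R'$ times Lebesgue measure on the vertical $2/R'$-neighborhood of $\gamma(I)$. By \eqref{thick}, this measure is $\lesssim\sigma_I*\Phi_{R'}$. Now use the first fact.

(iv) Take a real bump $\chi$, adapted to the double of $B$, with $\chi=1/\phi_B$ on $B$. Then
\[
\sum_{x\in A}f_I(x)=\int\widehat{f_I\phi_B}(\xi)\sum_{x\in A}\chi(x)e(x\cdot\xi)\,d\xi .
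\]
Since $R\le M^2$, the integrand is supported within $O(1/R)$ of $\gamma(I)$. By Cauchy--Schwarz, Plancherel, \eqref{const} and \eqref{thick}, the squared modulus of the integral is $\lesssim R^2D(I,B)\cdot R^{-1}X_R(A,I)$.

(v) Put $\varphi(t)=z\cdot\gamma(t)$, so that $\varphi'$ is monotone. If $|z_1|$ exceeds a large multiple of $|z_2|$, then $|\varphi'|\gtrsim|z|$. Hence $|H_\tau(z)|^2\lesssim\min(\ell,|z|^{-1})^2\le\ell/|z|$, which suffices. Otherwise $|\varphi''|\sim|z|$, and $|\varphi'(t)|\gtrsim|z||t-t_0|$, where $t_0$ minimizes $|\varphi'|$ on $[0,1]$. Van der Corput's second derivative test for the intervals next to $t_0$, and the first derivative test for the others, give
\[
\sum_\tau|H_\tau(z)|^2\lesssim\frac1{|z|}+\sum_{k\ge1}\min\Big(\ell,\frac1{|z|k\ell}\Big)^2\le\frac3{|z|}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{orth}]
Expand $\sum_{I\in\mathcal I}|f_I|^2$ into terms $f_\theta\overline{f_{\theta'}}$, and integrate against $R^{-2}\phi_B^2$. The pairs with $\operatorname{dist}(\theta,\theta')>1/R$ contribute nothing. The equal or adjacent pairs contribute $O(Ml)$. Let $g$ be the sum of the remaining terms, of which there are $O(M^2l/R)$, and put $\Delta(\mathcal I,B)=R^{-2}|\int g\phi_B^2|$. By Cauchy--Schwarz,
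\[
\sum_BR^2\Delta(\mathcal I,B)^2\lesssim\int|g|^2\sum_B\phi_B^2\lesssim\int|g(x)|^2\Phi(x/M^2)\,dx .
\]
Expand $|g|^2$. Each term $f_{\theta_1}\overline{f_{\theta_2}f_{\theta_3}}f_{\theta_4}$ contributes $O(M^4)$. It contributes nothing unless
\[
\gamma(t_1)-\gamma(t_2)=\gamma(t_3)-\gamma(t_4)+O(M^{-2})
\]
for some $t_i\in\overline{\theta_i}$. Both chords have horizontal extent at least $1/M$, so their slopes differ by $O(1/M)$. The first slope is $\int_0^1h'(t_2+v(t_1-t_2))\,dv$, and similarly for the second. Since $h''\sim1$ and $t_1-t_2=t_3-t_4+O(M^{-2})$, it follows that $|t_2-t_4|+|t_1-t_3|\lesssim1/M$. So each pair $(\theta_1,\theta_2)$ interacts with $O(1)$ pairs $(\theta_3,\theta_4)$, and the integral is $O(M^6l/R)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{split}]
The map $(t_1,t_2)\mapsto\gamma(t_1)+\gamma(t_2)$ is injective on $J_1\times J_2$, has Jacobian of modulus $\gtrsim1$, and has an image of bounded diameter. Changing variables and using Parseval's identity on $O(1)$ unit squares, we get
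\begin{equation}\label{bil}
\sum_{x\in\Z^2}|Eg_1(x)Eg_2(x)|^2\lesssim\|g_1\|_2^2\|g_2\|_2^2\qquad\text{for }g_i\in L^2(J_i).
\end{equation}
Assume $A_0\neq\emptyset$, and put $\Gamma=C|A_0|^{1/2}$ with $C$ large. Call a nonempty $S\subseteq A_0$ \emph{$i$-cheap} if some $g\in L^2(J_i)$ has $|Eg|\ge1$ on $S$ and $\|g\|_2^2\le|S|/\Gamma$. Let $\Omega_i$ be the union of a maximal family of disjoint $i$-cheap sets. Summing \eqref{bil} over pairs of members of the two families gives $|\Omega_1\cap\Omega_2|\lesssim|A_0|^2/\Gamma^2$. So $|\Omega_1\cap\Omega_2|\le|A_0|/2$, and for some $i$ the set $A_1=A_0\setminus\Omega_i$ has at least $|A_0|/4$ points.

By maximality, $A_1$ has no $i$-cheap subset. So if $g\in L^2(J_i)$ has norm $1$, then $|Eg|\ge v$ at no more than $\Gamma/v^2$ points of $A_1$. For $A\subseteq A_1$, this gives
\[
\sum_{x\in A}|Eg(x)|\le\int_0^\infty\min(|A|,\Gamma v^{-2})\,dv=2(\Gamma|A|)^{1/2}.
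\]
By duality, $\int_{J_i}|\widehat A(\gamma(t)-\zeta)|^2dt\le4\Gamma|A|$ for every $\zeta\in\R^2$. Now average against $\Phi_R(\zeta)$.
\end{proof}

\section{Appendix B: Probability Background}

Both facts are standard.

\begin{lemma}\label{chernoff}
If $\xi_i$ are independent $\{0,1\}$-valued variables with means $p_i$, then $\PP(\sum\xi_i\ge2\sum p_i+u)\le e^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}
We have $\E e^{\xi_i}=1+(e-1)p_i\le e^{2p_i}$. Apply Markov's inequality to $e^{\sum\xi_i}$.
\end{proof}

\begin{lemma}\label{variance}
Let $G_1$ be a Hermitian matrix with zero diagonal, and let $\delta_x$ be independent $\{0,1\}$-valued variables with mean $\delta>0$. Then $\delta^{-2}\sum_{x,y}G_1(x,y)\delta_x\delta_y$ has mean $\langle G_1\mathbf 1,\mathbf 1\rangle$ and variance at most
\[
4\delta^{-1}\|G_1\mathbf 1\|^2+2\delta^{-2}\|G_1\|_{HS}^2 .
\]
\end{lemma}

\begin{proof}
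The variables $\zeta_x=\delta_x/\delta-1$ are independent and centered, with variance at most $1/\delta$. The quadratic form equals
\[
\langle G_1\mathbf 1,\mathbf 1\rangle+2\sum_x\operatorname{Re}(G_1\mathbf 1)(x)\,\zeta_x+2\sum_{\{x,y\},\,x\ne y}\operatorname{Re}G_1(x,y)\,\zeta_x\zeta_y,
\]
and the nonconstant terms are centered and mutually orthogonal.
\end{proof}

\end{document}
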